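# Cutting planes with small right-hand side for the edge-weighted maximal clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Apart from bounds and cardinality constraints, the cutting planes of Dijkhuizen and Faigle for the heaviest clique on at most $b$ of $n$ nodes have integer coefficients and right-hand side 1. We determine the strength of *all* valid inequalities in the edge variables that have integer coefficients and right-hand side at most $r$. If $n$ is sufficiently large in terms of $b$ and $r$, the worst-case ratio between the resulting bound and the optimum is $\Theta(1+b/\sqrt r)$ for nonnegative weights and $\Theta(1+b^2/r)$ for arbitrary weights, with absolute constants. In this range, inequalities with bounded right-hand side improve the initial linear program by at most a constant factor, and right-hand sides of order $b^2$ are necessary and sufficient for a constant ratio. For arbitrary weights we also prove a lower bound of order $b^2/r^2$ for every $n\ge b$.

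**Keywords:** Integer linear programming; Cutting plane; Clique polytope; Integrality gap

## 1. Introduction

The polyhedral approach to a combinatorial problem usually starts from a few classes of valid inequalities with small integer data. When the resulting bound is weak, there are two possible explanations. Either a good class has been overlooked, or no inequalities of this kind give a good bound. Experiments with particular classes cannot decide between the two.

Dijkhuizen and Faigle (1993) met this situation when they searched for a heaviest clique on at most $b$ nodes in an edge-weighted complete graph on $n$ nodes. They used one variable per edge and five classes of facets: the triangle, Z-, W-, S- and partition inequalities. The algorithm performed poorly both on signed random weights and on nonnegative facility location data. They closed by asking whether other simple classes of facets would do better.

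All five classes have integer coefficients and right-hand side 1. In this note we take the right-hand side as the measure of simplicity and give the algorithm every valid integral inequality with right-hand side at most $r$. For $n$ large in terms of $b$ and $r$, we show that the worst-case gap has order $1+b/\sqrt r$ for nonnegative weights and $1+b^2/r$ for arbitrary weights. Without any cutting planes the gaps are at most $b$ and $\binom b2$. So no overlooked class with bounded right-hand side changes their order of magnitude, even if it is separated exactly.

Later computational work on the problem succeeded by adding node variables (Park, Lee and Park, 1996; Macambira and de Souza, 2000). The closest lower bounds we know of are of two kinds. Braun et al. (2015) and Braverman and Moitra (2013) bound the size of linear programs that approximate the clique problem. Bhaskara et al. (2012) and Chlamtáč and Manurangsi (2018) use random graphs, as we do, to obtain Sherali–Adams gaps for the densest subgraph problem. Neither kind applies here, because we limit neither the number of inequalities nor the way they are derived. For instance, every triangle-free edge set $H$ gives the valid inequality

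$$x(H)-\tbinom b2\,x(E\setminus H)\le 1 .$$

There are $2^{\Omega(n^2)}$ of these, and $H$ may be fitted to the instance.

Worst-case comparisons of classes of inequalities were made by Goemans (1995) for the traveling salesman problem. Small right-hand sides, and the related notion of pitch, have been studied for covering problems by Bienstock and Zuckerberg (2006), for the knapsack problem by Faenza et al. (2018), and for packing problems by Eisenbrand et al. (2026). Our lower bound adapts the dense model method of Green and Tao (2008), in the duality form due to Gowers (2010) and Reingold et al. (2008). We add a procedure that turns a dense model into a random clique, and a rounding step that exploits the integrality of the coefficients.

The results are stated in Section 2. The upper bounds are proved in Section 3 and the matching lower bounds in Section 4. Section 5 treats all $n\ge b$ and random weights.

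## 2. The clique polytope and its relaxations

Let $K_n=(V,E)$ be the complete graph, let $3\le b\le n$, and put $m=\binom b2$ and $N=\binom n2$. The *clique polytope* $\mathbb P_n(b)\subseteq\mathbb R^E$ is the convex hull of the incidence vectors of the edge sets of cliques with at least 2 and at most $b$ nodes. For $a\in\mathbb R^E$ and $U\subseteq V$, we write $a[U]$ for the sum of $a_e$ over the edges inside $U$. If $\alpha\ge0$, the inequality $a\cdot x\le\alpha$ is valid for $\mathbb P_n(b)$ exactly when

$$a[U]\le\alpha\qquad\text{for all } |U|\le b. \tag{2.1}$$

The *initial relaxation* is

$$0\le x_e\le1,\qquad 1\le x(E)\le m,\qquad \sum_{e\ni v}x_e\le b-1\quad(v\in V). \tag{2.2}$$

Single edges are cliques, so every valid inequality has $a_e\le\alpha$ for all $e$. In particular, valid inequalities with $\alpha\le0$ follow from (2.2).

For an integer $r\ge1$, an *$r$-cut* is a valid inequality with $a\in\mathbb Z^E$ and $\alpha\in\{1,\dots,r\}$. Let $Q_n(b,r)$ consist of the vectors that satisfy (2.2) and all $r$-cuts. Raising a coefficient below $-rm$ to $-rm$ preserves (2.1) and strengthens the cut. We may therefore always assume

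$$-rm\le a_e\le r. \tag{2.3}$$

Thus $Q_n(b,r)$ is a rational polytope.

For a weight vector $w$ with at least one positive entry, the *gap* is

$$\frac{\max\{w\cdot x: x\in Q_n(b,r)\}}{\max\{w\cdot x: x\in \mathbb P_n(b)\}}.$$

Let $\gamma(n,b,r)$ be its supremum over all such $w$, and let $\gamma^+(n,b,r)$ be its supremum over the nonnegative ones. Already (2.2) gives $\gamma\le m$. It also gives $\gamma^+\le m/\lfloor b/2\rfloor\le b$, since any $\lfloor b/2\rfloor$ edges lie in a feasible clique.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $b\ge3$, $r\ge1$ and $n\ge n_0(b,r)$,*

$$c\Big(1+\frac{b}{\sqrt r}\Big)\le\gamma^+(n,b,r)\le1+\frac{3b}{\sqrt r},\qquad
c\Big(1+\frac{b^2}{r}\Big)\le\gamma(n,b,r)\le1+\frac{b^2}{2r}.$$

*The upper bounds hold for every $n\ge b$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following properties.*

1. *For all $3\le b\le n$ and $r\ge1$, we have $\gamma(n,b,r)\ge c\,b^2/r^2$.*
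2. *Let $r$ be fixed, let $3\le b=b(n)\le n$, and let the weights be independent and uniform on $[-1,1]$. With probability tending to 1 as $n\to\infty$, the gap is at least $\frac cr\sqrt{b/\ln(en/b)}$.*

Both lower bounds perturb a uniform vector. Let $\bar x\in\mathbb P_n(b)$ have all entries equal to $1/N$. With an $r$-cut $a\cdot x\le\alpha$ we associate

$$\sigma=-a\cdot\bar x,\qquad M=\max\{\sigma,\alpha/m\}.$$

Averaging (2.1) over all sets of $b$ nodes gives $\sigma\ge-\alpha/m$. Hence

$$M-\sigma\le 2\alpha/m. \tag{2.4}$$

In each proof we bound the gain from the perturbation in terms of $M$.

## 3. Cutting planes obtained by rounding

**Proof of the upper bounds in Theorem 1.** Let $x\in Q_n(b,r)$.

For arbitrary weights the usual rounding argument suffices. Scale $w$ so that the optimum over $\mathbb P_n(b)$ equals $r$. Then $\lfloor w\rfloor\cdot x\le r$ is an $r$-cut, so $w\cdot x\le r+x(E)\le r+m$. This proves $\gamma\le1+m/r$, which also gives the bound on $\gamma^+$ when $r>m$.

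Now let $w\ge0$ and $r\le m$, and scale the optimum to 1. Among all sets $S$ with $|S|\le b$, including the empty set, choose one that maximizes $w[S]-2|S|/b$. Then $|S|\le b/2$. Obtain $w'$ from $w$ by setting the weights inside $S$ to zero. We claim that

$$w'[U]\le 2|U|/b\qquad\text{for all }|U|\le b.$$

For $|U|\ge b/2$ this follows from $w'[U]\le1$. Otherwise $|U\cup S|\le b$, and the choice of $S$ gives $w'[U]\le w[U\cup S]-w[S]\le2|U|/b$.

Put $\lambda=b\sqrt r/2$ and $a_e=\lfloor\lambda w'_e\rfloor-1$. For $|U|=j\le b$,

$$a[U]\le j\sqrt r-\tbinom j2\le\tfrac12\big(\sqrt r+\tfrac12\big)^2\le r+\tfrac18 .$$

As $a[U]$ is an integer, $a\cdot x\le r$ is an $r$-cut. Therefore $\lambda\,w'\cdot x\le r+2m\le3m$. Since $x_e\le1$,

$$w\cdot x\le w[S]+w'\cdot x\le1+3b/\sqrt r.\qquad\square$$

## 4. A fractional solution on a sparse graph

In this section $b$ and $r$ are fixed, and

$$d=\lceil\sqrt r\,\rceil,\qquad k=d+4\le6\sqrt r,\qquad p=n^{-1/k}.$$

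We assume $b\ge2d$. Otherwise $b/\sqrt r<4$, and the lower bounds hold because every gap is at least 1. Asymptotic notation refers to $n\to\infty$, possibly along a subsequence. "Bounded" means bounded independently of $n$.

### 4.1. The graph

**Proposition 1.** *For all large $n$ there is a graph $G$ on $V$ such that*

(a) *every set $Z$ of at most four nodes has $(1+o(1))p^{|Z|}n$ common neighbours, uniformly in $Z$;*

(b) *every set of $j\le b$ nodes spans at most $kj$ edges.*

**Proof.** Choose the edges independently with probability $p$. Since $np^4\ge n^{1/5}$, Chernoff's inequality and a union bound give (a) with probability $1-o(1)$. The expected number of $j$-sets spanning more than $kj$ edges is $O(n^jp^{kj+1})=O(p)$. This gives (b) with probability $1-o(1)$. □

Let $x^G$ be the uniform distribution on the edges of $G$. Our fractional solution is

$$x^*=\frac m2\Big((1-\varepsilon_0)\,\bar x+\varepsilon_0\,x^G\Big),\qquad\varepsilon_0=\frac1{4000}. \tag{4.1}$$

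It places a constant fraction of its mass on $G$. We will show that no $r$-cut removes it.

We regard a vector $a\in\mathbb R^E$ as a symmetric function on $V\times V$ with zero diagonal. Other functions on $V\times V$ need not be symmetric. The symbol $\mathbf E$ denotes an average over independent uniform nodes. We set $\langle f,g\rangle=\mathbf E\,fg$ and $s_+=\max\{s,0\}$, and we use the *cut norm*

$$\|f\|_\square=\max_{S,T\subseteq V}|\langle f,1_{S\times T}\rangle| .$$

Let $\nu(u,v)=1/p$ if $uv$ is an edge of $G$, and $\nu(u,v)=0$ otherwise. By (a),

$$\mathbf E_u\prod_{v\in Z}\nu(u,v)=1+o(1)\qquad(|Z|\le4). \tag{4.2}$$

In an average involving at most four factors $\nu$, tuples with a repeated node contribute only $O(p^{-4}/n)=o(1)$. So the Cauchy–Schwarz inequality and (4.2) give

$$\|\nu-1\|_\square^2\le\mathbf E_{v,v'}\big|\mathbf E_u(\nu(u,v)-1)(\nu(u,v')-1)\big|=o(1). \tag{4.3}$$

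The next statement is a special case of the densification argument of Conlon, Fox and Zhao (2015). We include its proof.

**Proposition 2.** *If $|f|\le\nu+1$ and $\|f\|_\square=o(1)$, then*

$$\mathbf E_v\big|\mathbf E_uf(u,v)\big|=o(1)\qquad\text{and}\qquad\mathbf E_{v,v'}\big|\mathbf E_uf(u,v)f(u,v')\big|=o(1).$$

**Proof.** The first quantity is at most $2\|f\|_\square$. For the second, let $\Gamma(v,v')$ be the sign of $\mathbf E_uf(u,v)f(u,v')$, and put

$$\bar\nu=\nu+1,\qquad\xi(u,v)=\mathbf E_yf(u,y)\Gamma(v,y).$$

The quantity equals $\langle f,\xi\rangle$, which is at most $(\mathbf E\bar\nu)^{1/2}(\mathbf E\bar\nu\xi^2)^{1/2}$. For large $n$ we have $|\xi|\le3$. Moreover $\mathbf E_u|\xi(u,v)|\le4\|f\|_\square$ for each $v$. Thus $\mathbf E\xi^2=o(1)$, and it remains to show that $\mathbf E(\nu-1)\xi^2=o(1)$.

With $\zeta(u,y,z)=\mathbf E_v(\nu(u,v)-1)\Gamma(v,y)\Gamma(v,z)$, we have

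$$\mathbf E(\nu-1)\xi^2=\mathbf E\,f(u,y)f(u,z)\zeta(u,y,z).$$

By Cauchy–Schwarz, the square of this expression is at most

$$\mathbf E\big[\bar\nu(u,y)\bar\nu(u,z)\big]\cdot\mathbf E\big[\bar\nu(u,y)\bar\nu(u,z)\zeta^2\big].$$

The first factor is bounded. The second is at most

$$\mathbf E_{y,z,v,v'}\big|\mathbf E_u\,\bar\nu(u,y)\bar\nu(u,z)(\nu(u,v)-1)(\nu(u,v')-1)\big|,$$

which is $o(1)$ by (4.2). □

### 4.2. Random cliques

Fix an integer $q$ with $1\le q\le b/(2d)$, and set $t=dq$ and $\delta=1/(2q)$. An *exchange* is a function $f=g-h$ on $V\times V$ such that

$$0\le g\le\nu,\qquad0\le h\le1,\qquad\mathbf E_uh(u,v)\le\delta\quad\text{for all }v.$$

One may think of it as giving up the ordinary pairs described by $h$ in return for the edges of $G$ described by $g$. An exchange of small cut norm can be carried out inside a random clique, so a valid inequality cannot gain much from it.

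**Proposition 3.** *Let $a\cdot x\le\alpha$ be an $r$-cut satisfying (2.3), and let $f$ be an exchange with $\|f\|_\square=o(1)$. Then*

$$\langle f,a\rangle\le 2\alpha/t^2+4\sigma_++o(1).$$

**Proof.** Put $\bar f(v)=\mathbf E_uf(u,v)$ and

$$\eta(u,v)=\frac{1-h(u,v)}{1-\mathbf E_yh(y,v)} .$$

Then $0\le\eta\le2$ and $\mathbf E_u\eta(u,v)=1$. Define

$$\Phi(u_1,\dots,u_q;v)=1+\frac12\sum_{i=1}^qf(u_i,v)\prod_{l<i}\eta(u_l,v).$$

Since $f\ge-h$ and $(1-\delta)^{-q}\le2$,

$$\Phi\ge1-\sum_ih(u_i,v)\prod_{l<i}\big(1-h(u_l,v)\big)=\prod_i\big(1-h(u_i,v)\big)\ge0 .$$

Split a tuple $\mathbf u\in V^t$ into $d$ blocks of length $q$, and let $\Pi(\mathbf u,v)$ be the product of the $d$ corresponding values of $\Phi$. Put $\rho(\mathbf u)=\mathbf E_v\Pi(\mathbf u,v)$.

Choose $\mathbf u$ uniformly. Given $\mathbf u$, choose $v_1,\dots,v_t$ independently with density $\Pi(\mathbf u,\cdot)/\rho(\mathbf u)$ relative to the uniform distribution. If $\rho(\mathbf u)=0$, choose them uniformly. We determine the distribution of each pair among these $2t\le b$ nodes.

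Averaging over one block, let

$$A(v)=\mathbf E\,\Phi(\cdot\,;v)=1+\tfrac q2\bar f(v),\qquad B(v,v')=\mathbf E\,\Phi(\cdot\,;v)\Phi(\cdot\,;v').$$

The function $A$ is bounded, and $\mathbf E|A-1|=o(1)$ by Proposition 2.

On expanding $B$, every term factors into averages over the single nodes $u_i$. For $v\ne v'$ all these factors are bounded, by (4.2). In each term other than the constant 1, the factor with the largest index that occurs is $\bar f(v)$, $\bar f(v')$ or $\mathbf E_uf(u,v)f(u,v')$. Each of these tends to zero in mean, by Proposition 2. On the diagonal we have $B(v,v)=O(1/p)$, and $p^{-d}/n=o(1)$. Consequently

$$\mathbf E|B^d-1|=o(1).$$

It follows that $\mathbf E\rho=\mathbf EA^d\to1$ and $\mathbf E\rho^2=\mathbf EB^d\to1$. Hence $\mathbf E(\rho-1)^2\to0$, so $\mathbf E|\rho-1|$ and $\mathbf E|\rho^2-1|$ tend to zero as well. These two numbers are the $L^1$-errors made in replacing the densities of $(\mathbf u,v_1)$ and $(\mathbf u,v_1,v_2)$ by $\Pi(\mathbf u,v_1)$ and $\Pi(\mathbf u,v_1)\Pi(\mathbf u,v_2)$, respectively.

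Let $F$ be any bounded function on $V\times V$. For $i\neq l$, the expectation of $F(u_i,u_l)$ is $\mathbf EF$, and that of $F(v_i,v_l)$ is $\mathbf E[FB^d]+o(1)=\mathbf EF+o(1)$. For a mixed pair, say with $u_i$ in the first block, the expectation is

$$\mathbf E_v\Big[A(v)^{d-1}\,\mathbf E_{u_1,\dots,u_q}F(u_i,v)\Phi(u_1,\dots,u_q;v)\Big]+o(1)=\mathbf EF+\tfrac12\langle f,F\rangle+o(1).$$

Here the constant term and the $i$-th summand of $\Phi$ give the two main terms. Every other summand contributes a bounded multiple of $\bar f(v)$.

Taking $F$ to be the indicator of the diagonal shows that the $2t$ nodes are distinct with probability $1-o(1)$. Taking $F=a$ and applying (2.1) gives

$$\binom{2t}2\mathbf Ea+\frac{t^2}2\langle f,a\rangle\le\alpha+o(1).$$

The claim follows because $\mathbf Ea=-\sigma+o(1)$ and $\binom{2t}2\le2t^2$. □

### 4.3. The role of integrality

So far we have not used that the coefficients are integers. We now show that an integral inequality which favours the edges of $G$ must also gain from some exchange.

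**Proposition 4.** *For all large $n$, the vector $x^*$ of (4.1) belongs to $Q_n(b,r)$.*

**Proof.** We have $x^*(E)=m/2$, and the sum of $x^*$ over the edges at any node tends to zero. So (2.2) holds for large $n$.

Suppose that, for infinitely many $n$, some $r$-cut $a\cdot x\le\alpha$ satisfying (2.3) is violated. For $S,T\subseteq V$ put

$$\varphi(S,T)=\mathbf E\big[(\nu-1)\,a\,1_{S\times T}\big].$$

Pass to a subsequence on which $\alpha$ is constant and both $\sigma$ and $\varphi(V,V)$ converge. From now on $\sigma$, $M$ and $\varphi$ denote the limits of $\sigma$, $M$ and $\varphi(V,V)$. We shall prove

$$\varphi\le1680\,M. \tag{4.4}$$

This gives a contradiction, since by (2.4)

$$a\cdot x^*\to\frac m2(\varepsilon_0\varphi-\sigma)\le\frac m2\Big(\frac M2-\sigma\Big)\le\frac34\alpha .$$

*Choice of the clique size.* Let $q$ be the largest integer in $[1,b/(2d)]$ with $(dq)^2\sigma\le\alpha$, and let $q=1$ if there is none. Define $t$ and $\delta$ as in Section 4.2. If $q+1>b/(2d)$, then $t>b/4$. Otherwise $4t^2\sigma>\alpha$. In both cases $\alpha/t^2\le8M$. Put

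$$\Theta=3\alpha/t^2+4\sigma_+\le28M .$$

If $q\ge2$, then $\sigma_+\le\alpha/t^2$. Since $\alpha\le d^2$, we get

$$\Theta\le7/q^2=28\delta^2\qquad\text{if }q\ge2. \tag{4.5}$$

*Duality.* There is a constant $\Lambda$ such that, for all large $n$ in the subsequence, every exchange satisfies

$$\langle f,a\rangle-\Lambda\|f\|_\square\le\Theta .$$

Otherwise we could choose counterexamples for $\Lambda=1,2,\dots$ with $n\to\infty$. As $\langle f,a\rangle$ is bounded, they would satisfy $\|f\|_\square\to0$ and $\langle f,a\rangle>\Theta$, contrary to Proposition 3.

Let $\mathcal C$ be the convex hull of the functions $\pm1_{S\times T}$, so that $\|f\|_\square=\max_{\psi\in\mathcal C}\langle f,\psi\rangle$. The exchanges form a compact convex set. By the minimax theorem there is a function $\psi\in\Lambda\mathcal C$ with

$$\langle f,a-\psi\rangle\le\Theta\qquad\text{for every exchange }f. \tag{4.6}$$

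Define

$$Y=\{(u,v):\psi(u,v)-a(u,v)>\tfrac12\},\qquad y(v)=\mathbf E_u1_Y(u,v),$$

and let $W=\{v:y(v)>\delta\}$ and $\omega=|W|/n$. We apply (4.6) with $g=\nu\,1_{\{a>\psi\}}$, and with $h(u,v)=1_Y(u,v)$ for $v\notin W$ and $h(u,v)=\delta\,1_Y(u,v)/y(v)$ for $v\in W$. This gives

$$\mathbf E\,\nu(a-\psi)_++\mathbf E\,1_{\{v\notin W\}}\big(\psi-a-\tfrac12\big)_++\frac{\delta\omega}2\le\Theta. \tag{4.7}$$

*Rounding.* Let $\kappa:\mathbb R\to\mathbb R$ be the continuous function that equals $j$ on $[j,j+\frac12]$ and is linear on $[j+\frac12,j+1]$, for every integer $j$. It is nondecreasing and has Lipschitz constant 2. Because $a$ is integer valued, we have pointwise

$$a-\kappa(\psi)\le2(a-\psi)_+,\qquad\kappa(\psi)-a\le2\big(\psi-a-\tfrac12\big)_+. \tag{4.8}$$

The set $\mathcal C$ is closed under pointwise products. Thus (4.3) gives, for each fixed $j\ge0$,

$$|\langle\nu-1,\psi^j1_{S\times T}\rangle|\le\Lambda^j\|\nu-1\|_\square=o(1).$$

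Now $|\psi|\le\Lambda$, the average $\mathbf E|\nu-1|$ is bounded, and $\kappa$ is a uniform limit of polynomials on $[-\Lambda,\Lambda]$. Therefore

$$\langle\nu-1,\kappa(\psi)1_{S\times T}\rangle=o(1),$$

uniformly in $S$ and $T$. Write

$$(\nu-1)a=\nu\big(a-\kappa(\psi)\big)+\big(\kappa(\psi)-a\big)+(\nu-1)\kappa(\psi).$$

From (4.7) and (4.8) we obtain

$$\varphi(S,T)\le2\Theta+o(1)\qquad\text{whenever }T\cap W=\emptyset. \tag{4.9}$$

*Pairs inside $W$.* We have $\omega\le56\delta$. This is trivial for $q=1$, and for $q\ge2$ it follows from (4.7) and (4.5). Hence $f=\frac1{56}(\nu-1)1_{W\times W}$ is an exchange. It satisfies $\langle f,\psi\rangle=o(1)$, so (4.6) gives $\varphi(W,W)\le56\Theta+o(1)$.

Finally, $\nu$ and $a$ are symmetric, so

$$\varphi(V,V)=\varphi(V,V\setminus W)+\varphi(W,V\setminus W)+\varphi(W,W)\le60\Theta+o(1),$$

where we used (4.9) twice. Since $\Theta\le28M$, this proves (4.4). □

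### 4.4. The gaps

**Proof of the lower bounds in Theorem 1.** Let $w$ be the incidence vector of $G$. Then $w\cdot x^*\ge\varepsilon_0m/2$, while every feasible clique has weight at most $kb$ by Proposition 1(b). Hence

$$\gamma^+\ge\frac{\varepsilon_0(b-1)}{4k}.$$

Next let $w'_e=w_e-\varepsilon_0/2$. Then $w'\cdot x^*\ge\varepsilon_0m/4$. A feasible clique on $j\ge2$ nodes has weight at most

$$kj-\frac{\varepsilon_0}2\binom j2\le kj-\frac{\varepsilon_0j^2}8\le\frac{2k^2}{\varepsilon_0}.$$

Hence $\gamma\ge\varepsilon_0^2m/(8k^2)$. The theorem follows because $k\le6\sqrt r$ and both gaps are at least 1. □

For large $n$, the vector $x^*$ also satisfies every valid inequality with at most $n^{3/2}$ positive coefficients, whatever its right-hand side. Indeed $a_e\le\alpha$ and $x^*_e=O(n^{-9/5})$. This covers, for example, path inequalities of every length.

The bounds also survive general-purpose cuts. We use a familiar shrinking argument (cf. Bienstock and Zuckerberg, 2006; Singh and Talwar, 2010).

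**Proposition 5.** *For $n\ge n_0(b,r)$, the lower bounds of Theorem 1 hold, with a smaller absolute constant, for the $r$-th Chvátal–Gomory closure of $Q_n(b,r)$.*

**Proof.** We may assume $m\ge20$. Let $Q^s$ be the $s$-th closure and put

$$\theta=\frac{2r+2}{2r+5},\qquad x^0=x^*,\qquad x^{s+1}=\theta x^s+(1-\theta)\bar x .$$

We show by induction that $x^s\in Q^s$. Let $a$ be integral and let $\alpha=\lfloor\max_{x\in Q^s}a\cdot x\rfloor$. Then $a\cdot x\le\alpha$ is valid for $\mathbb P_n(b)$. If $\alpha\le r$, it holds on $Q_n(b,r)$, which contains $x^{s+1}$. If $\alpha\ge r+1$, we use $a\cdot\bar x\le\alpha/m\le\alpha/3$ to get

$$a\cdot x^{s+1}\le\theta(\alpha+1)+(1-\theta)\alpha/3\le\alpha .$$

Since $\theta^r\ge e^{-3/2}>1/5$, we have $w\cdot x^r\ge\varepsilon_0m/10$ and $w'\cdot x^r\ge\varepsilon_0m/20-\varepsilon_0/2\ge\varepsilon_0m/40$. □

## 5. Graphs of arbitrary size

We now allow any $n\ge b$, including the unrestricted case $b=n$. Put

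$$\beta=\frac m{2N},\qquad\varepsilon=\frac1{2\cdot10^5\,r}.$$

**Proposition 6.** *Every vector with $\beta\le x_e\le(1+\varepsilon)\beta$ for all $e$ belongs to $Q_n(b,r)$.*

**Proof.** The constraints (2.2) follow from $\beta\le x_e\le m/N$. Let $a\cdot x\le\alpha$ be an $r$-cut, write $a=a^+-a^-$ for its positive and negative parts, and put $\pi=a^+\cdot\bar x$. It suffices to prove

$$\pi\le2\cdot10^5\,\alpha M, \tag{5.1}$$

for then (2.4) gives $a\cdot x\le\frac m2(\varepsilon\pi-\sigma)\le\frac m2(M-\sigma)\le\alpha$.

If $\sigma>\alpha$, then (5.1) follows from $\pi\le\alpha$. Otherwise let $j\in\{2,\dots,b\}$ be largest such that $J=\binom j2$ satisfies $J\sigma\le\alpha$. Either $J=m$ or $3J\sigma>\alpha$, so $\alpha/J\le3M$. Choose a uniform $j$-set $U$ and put

$$X=a^+[U],\qquad\mu=\mathbf EX=J\pi .$$

We show that $\mu\le64800\,\alpha^2$, which implies (5.1). We may assume $\mu\ge\alpha$.

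First fix $U$, choose a uniform subset $T\subseteq U$, and let $D=a[T]-\frac14a[U]$. This is a polynomial of degree at most two in independent signs. It has mean zero, and by integrality

$$\mathbf ED^2\ge\frac1{16}\sum_{e\subseteq U}a_e^2\ge\frac X{16}.$$

Bonami's lemma states that $\mathbf ED^4\le81(\mathbf ED^2)^2$ for every polynomial of degree at most two in independent uniform signs (O'Donnell, 2014, Section 9.1). Hölder's inequality then gives $\mathbf E|D|\ge\frac19(\mathbf ED^2)^{1/2}$. So $\max D\ge\frac12\mathbf E|D|\ge\sqrt X/72$, and (2.1) yields $\sqrt X\le72(\alpha-\frac14a[U])$. Averaging over $U$, we obtain

$$\mathbf E\sqrt X\le72\big(\alpha+\tfrac14J\sigma\big)\le90\alpha. \tag{5.2}$$

Next condition on $U$ containing a given edge $e$, and let $U'=U\setminus e$. Every edge lies inside $U'$ with conditional probability at most $J/N$. Hence the conditional means of $a^+[U']$ and $a^-[U']$ are at most $\mu$ and $J(\pi+\sigma)\le\mu+\alpha$, respectively. For an endpoint $z$ of $e$, apply (2.1) to $z$ together with those $v\in U'$ for which $a_{zv}>0$. This gives

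$$\sum_{v\in U'}a^+_{zv}\le\alpha+a^-[U'] .$$

Therefore $\mathbf E[X\mid e\subseteq U]\le\alpha+2(2\alpha+\mu)+\mu\le8\mu$, and so $\mathbf EX^2\le8\mu^2$. By Hölder's inequality and (5.2),

$$\mu^3\le\big(\mathbf E\sqrt X\big)^2\,\mathbf EX^2\le8100\,\alpha^2\cdot8\mu^2 .\qquad\square$$

**Proof of Theorem 2.** (1) Give the nodes signs $s_v=\pm1$, as evenly as possible, and put $w_{uv}=-s_us_v-\varepsilon/8$. Let $x_e=(1+\varepsilon)\beta$ on the edges joining opposite signs and $x_e=\beta$ on the others. At least half of all edges join opposite signs, so

$$w\cdot x\ge\frac{\varepsilon\beta N}2-\frac\varepsilon8\,x(E)\ge\frac{\varepsilon m}8 .$$

On the other hand, a set $U$ of $j\ge2$ nodes has

$$w[U]=\frac12\Big(j-\Big(\sum_{v\in U}s_v\Big)^2\Big)-\frac\varepsilon8\binom j2\le\frac j2-\frac{\varepsilon j^2}{32}\le\frac2\varepsilon .$$

By Proposition 6 the gap is at least $\varepsilon^2m/16$.

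(2) Let $x_e=(1+\varepsilon)\beta$ where $w_e>0$ and $x_e=\beta$ elsewhere. Then $w\cdot x$ has mean $\varepsilon m/8$ and variance $O(m^2/N)$. So it exceeds $\varepsilon m/16$ with probability tending to 1.

By Hoeffding's inequality, a given feasible clique has weight above $s>0$ with probability at most $\exp(-s^2/(2m))$. There are at most $(en/b)^b$ such cliques. With probability tending to 1, the optimum is therefore positive and at most $2\sqrt{mb\ln(en/b)}$. Dividing the two bounds proves the claim. □

## 6. Discussion

Dijkhuizen and Faigle left open whether their algorithm had merely missed the right cutting planes. Among inequalities with bounded right-hand side, it had not, as far as the order of the worst-case gap is concerned. For signed weights this holds for every $n\ge b$, and for nonnegative weights it holds once $n$ is large. For large $n$, even right-hand sides of order $b$ leave gaps of order $\sqrt b$ for nonnegative weights and $b$ for signed weights.

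These are statements about orders of magnitude. Our constants are far too small to account numerically for the experiments with 15 or 25 nodes, and we have not estimated $n_0(b,r)$. When $n$ is comparable to $b$, our bounds for signed weights leave the dependence on $r$ between $r^{-2}$ and $r^{-1}$. The upper bounds measure the strength of $Q_n(b,r)$ and give no efficient way to optimize over it.

The lower bounds do not cover branching, formulations with node variables, or dense inequalities with large right-hand sides. For large $n$, a pure cutting-plane method in the edge variables can reach a constant gap only by using right-hand sides of order at least $b^2$, the order of the cardinality constraint itself.
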